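\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[textheight=22cm,textwidth=15cm]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\sc Bulk behaviour of skew-symmetric patterned random matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bose and Mukherjee proved that the Wigner, Toeplitz, Hankel, Symmetric Circulant and Reverse Circulant matrices still have almost sure Limiting Spectral Distributions (LSD) when the signs below the diagonal, or below the anti-diagonal, are reversed. They also determined which of these LSDs change. We give a short proof of these results, including the palindromic and triangular skew-symmetric cases. The assumptions are theirs: the input variables are independent with mean $0$ and variance $1$, and are either identically distributed or have uniformly bounded moments of every order.

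In a Fourier basis, every matrix other than the Wigner is approximated by one whose moments are averages of functions of a few neighbouring Fourier coefficients of the input. One application of the central limit theorem then gives existence, universality and the equalities between limits, with no enumeration of words. The Wigner case is the classical count of trees. Two explicit circuits show that the four remaining limits change.
\end{abstract}

\section{Introduction}
The \emph{Empirical Spectral Distribution} (ESD) $F^X$ of an $n\times n$ Hermitian matrix $X$ puts mass $1/n$ at each eigenvalue. We use the same symbol for a law and its distribution function. If the ESDs of a sequence of random matrices converge weakly, almost surely, to a non-random law, that law is the \emph{Limiting Spectral Distribution} (LSD). For a real skew-symmetric matrix $X$, these terms refer to the Hermitian matrix $iX$.

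A \emph{patterned matrix} $A_n=((x_{L(j,k)}))_{1\le j,k\le n}$ is built from real \emph{input} variables $x_\ell$ and a \emph{link function} $L$. Throughout, $A_n$ is one of the matrices in Table~\ref{links}, and $\cL_A$ is the LSD of $n^{-1/2}A_n$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Matrix & Notation & $L(j,k)$\\
\hline
Wigner & $W_n$ & $(\min\{j,k\},\max\{j,k\})$\\
Toeplitz & $T_n$ & $|j-k|$\\
Hankel & $H_n$ & $j+k$\\
Symmetric Circulant & $SC_n$ & $\min\{|j-k|,\,n-|j-k|\}$\\
Reverse Circulant & $RC_n$ & $(j+k)\bmod n$\\
Palindromic Toeplitz & $PT_n$ & $\min\{|j-k|,\,n-1-|j-k|\}$\\
\hline
\end{tabular}
\caption{The six patterns.}
\label{links}
\end{table}

The existence of $\cL_T$ is due to \citet{HM} and \citet{BDJ}, and that of $\cL_H$ to the latter. \citet{BS} developed these moment calculations into a general theory, in which the terms of a trace are sorted by \emph{words}. See \citet{Bose} for an account and \citet{BSS} for extensions.

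\citet{BM} studied the skew-symmetric and the modified matrices
\[
\widetilde A_n=((\sgn(k-j)\,x_{L(j,k)})),\qquad
\widehat A_n=((\sgn(n+1-j-k)\,x_{L(j,k)})),
\]
where $\sgn 0=0$. Under any of the assumptions (A1)--(A3) of Section~\ref{prelim}, they showed that the following matrices have universal LSDs, which compare with $\cL_A$ as indicated.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & LSD equals $\cL_A$ & LSD differs from $\cL_A$\\
\hline
$n^{-1/2}\widetilde A_n$ & $W,\ T,\ SC,\ PT$ & $H,\ RC$\\
$n^{-1/2}\widehat A_n$ & $W,\ H,\ RC$ & $T,\ SC$\\
\hline
\end{tabular}
\end{center}
They also treated the skew-symmetric forms of the triangular matrices of \citet{BBGH}. Their proof takes from the general theory the reduction to pair-matched words, a count of quadruples of circuits, and a description of the contributing circuits for each pattern. It then follows the signs pattern by pattern. The new limits need a volume argument for each word, and $\widehat{RC}_n$ needs separate arguments for odd and even $n$.

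In this article we prove all these LSD results, under the same assumptions, without that theory and without assuming the symmetric case. The idea is that multiplying a circulant entrywise by a trigonometric polynomial only couples neighbouring Fourier modes. The corresponding Fourier coefficients are asymptotically independent Gaussians, whether the input is continued periodically or anti-periodically. This gives Theorem~\ref{main}. Now $i\widetilde{SC}_n$ and $\widehat{RC}_n$ are anti-periodic counterparts of $SC_n$ and $RC_n$, while Toeplitz and Hankel matrices are corners of circulants. So outside the Wigner case, every existence statement and every equality follows from that one theorem. Traces are expanded over circuits only for Wigner's tree count and for a positivity argument which gives the four inequalities.

Several ingredients are borrowed. Normal approximation of circulant eigenvalues is used by \citet{BMi} and \citet{Meckes}. Embedding a Toeplitz matrix in a circulant and passing to the Fourier basis is the approach of \citet{SV11,SV13}, which \citet{BiS} applied to heavy-tailed inputs. These are the works closest to ours in method. Recently \citet{BV} obtained the LSDs of skew-circulant and left skew-circulant matrices, the latter being essentially $\widehat{RC}_n$. Using pair partitions, they also proved joint convergence of a circulant with a diagonal matrix similar to our $D$, and derived $\cL_T$ and $\cL_H$ again. Concentration of the ESD through convexity goes back to \citet{GZ}; we use an elementary version, in the manner of \citet[Chapter~3]{BLM}. The truncation step is the usual one, as in \citet{BDJ}.

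\section{Preliminaries}\label{prelim}
The input variables are always independent, with mean $0$ and variance $1$. In addition they satisfy one of the following.

\medskip
\noindent{\bf (A1).} There is a constant $K$ with $|x_\ell|\le K$ for all $\ell$.

\noindent{\bf (A2).} They are identically distributed.

\noindent{\bf (A3).} $\sup_\ell\E|x_\ell|^p<\infty$ for every $p\ge1$.
\medskip

A \emph{mask} is an almost everywhere continuous function $f:[0,1]^2\to\C$ with $|f|\le1$ and $f(v,u)=\overline{f(u,v)}$. For an $n\times n$ matrix $X$, put
\[
f_{jk}=f\Big(\frac{j-1/2}{n},\frac{k-1/2}{n}\Big),\qquad f\odot X=((f_{jk}X_{jk})).
\]
Products of masks are masks. The two masks
\[
s(u,v)=i\sgn(v-u),\qquad m(u,v)=\sgn(1-u-v)
\]
give $s\odot A_n=i\widetilde A_n$ and $m\odot A_n=\widehat A_n$. We write $\cL_A(f)$ for the LSD of $n^{-1/2}f\odot A_n$, and call it \emph{universal} if it is the same for all inputs satisfying (A1), (A2) or (A3).

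We use the unitarily invariant norms $\|X\|_1=n^{-1}\tr\sqrt{X^*X}$ and $\|X\|_2=(n^{-1}\sum_{j,k}|X_{jk}|^2)^{1/2}$. For a law $\mu$ and $a\in\R$, let $U_\mu(a)=\int|t-a|\,d\mu(t)$. When $\mu=F^X$ we write $U_X$, so that $U_X(a)=\|X-aI\|_1$. Hence, for Hermitian $X$ and $Y$,
\begin{equation}\label{lip}
|U_X(a)-U_Y(a)|\le\|X-Y\|_1\le\|X-Y\|_2 .
\end{equation}
The function $U_\mu$ is $1$-Lipschitz. It determines $\mu$, since its right derivative is $2\mu(-\infty,a]-1$. By tightness and uniform integrability, \emph{laws $\mu_n$ with bounded second moments converge weakly if and only if $U_{\mu_n}$ converges pointwise}, and the weak limit $\mu$ then satisfies $U_\mu=\lim U_{\mu_n}$. We use this criterion freely.

\begin{lemma}\label{reduce}
Let $f$ be a mask and $X_n=n^{-1/2}f\odot A_n$. Suppose that $\E F^{X_n}$ converges weakly to the same law $\mu$ for all inputs satisfying (A1). Then $X_n$ has LSD $\mu$ under each of (A1), (A2) and (A3).
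\end{lemma}

\begin{proof}
Assume (A1) and fix $a$. Let $V=U_{X_n}(a)-\E U_{X_n}(a)$, and let $V_\ell$ be its value when $x_\ell$ is replaced by an independent copy. Since $U_{X_n}(a)$ is the norm of an affine function of the input, $V$ is convex in the input. No variable fills more than $4n$ positions of $A_n$, so by \eqref{lip} this convex function is $2n^{-1/2}$-Lipschitz for the Euclidean norm. If $\gamma$ is a subgradient at the given input, then $V-V_\ell\le2K|\gamma_\ell|$, and therefore
\[
\sum_\ell(V-V_\ell)_+^2\le\theta:=16K^2/n.
\]
The Efron--Stein inequality \citep[Theorem~3.1]{BLM} states that $\Var G\le\frac12\sum_\ell\E(G-G_\ell)^2$ for any square integrable function $G$ of finitely many independent variables, where $G_\ell$ is defined like $V_\ell$. Apply it to $V$ and to $V^2$. Since $(V,V_\ell)$ is exchangeable, we get $\E V^2\le\theta$ and
\[
\Var(V^2)\le\sum_\ell\E\big[(V+V_\ell)^2(V-V_\ell)_+^2\big]
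\le\theta\,\E\big(2|V|+\sqrt\theta\big)^2\le9\theta^2 .
\]
Thus $\E V^4\le10\theta^2$, which is summable in $n$. So almost surely $U_{X_n}(a)\to U_\mu(a)$ for all rational $a$, and hence for all $a$.

Now assume (A2) or (A3). Let $x'_\ell$ be $x_\ell\one_{(|x_\ell|\le N)}$, centred and scaled to variance $1$, and let $X_n'$ be the corresponding matrix. The $x_\ell^2$ are uniformly integrable. So the new input satisfies (A1) for large $N$, and $\eta_N:=\sup_\ell\E(x_\ell-x'_\ell)^2\to0$ as $N\to\infty$. We have
\[
\|X_n-X_n'\|_2^2\le\frac4n\sum_{\ell=0}^{2n}(x_\ell-x'_\ell)^2,
\]
except in the Wigner case, where the bound is $2n^{-2}\sum_{j\le k\le n}(x_{(j,k)}-x'_{(j,k)})^2$. The summands are i.i.d.\ and integrable under (A2), and independent with bounded variances under (A3). By the strong law of large numbers, $\limsup_n\|X_n-X_n'\|_2^2\le8\eta_N$ almost surely. Apply \eqref{lip} and let $N\to\infty$ through the integers.
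\end{proof}

It is thus enough to find the limits of \emph{expected} ESDs under (A1). By \eqref{lip}, these limits are unaffected if the entries of $f\odot A_n$ are changed by $o(1)$ in mean square. In particular, bounded changes to $O(n)$ entries do not matter.

\section{A unified framework for circulant-type matrices}\label{frame}
In this section (A1) holds. The input may depend on $n$, provided that $K$ does not.

Fix $\sigma\in\{1,-1\}$ and $\epsilon\in\{1,i\}$. We consider two types of Hermitian matrices $C_n$. In both, the sequence $y$ is extended to all integers by $y_{d+n}=\sigma y_d$.
\begin{itemize}
\item \emph{Difference type:} $C_n=n^{-1/2}((y_{k-j}))$, where $y_d=\epsilon x_d$ and $y_{-d}=\bar\epsilon x_d$ for $0<d<n/2$. We set $y_0=0$, and $y_{n/2}=0$ if $n$ is even.
\item \emph{Sum type:} $C_n=n^{-1/2}((y_{j+k}))$, where $y_d=x_d$ for $0\le d<n$.
\end{itemize}
Let $Z_n=\{z\in\C:z^n=\sigma\}$. The vectors $e_z=n^{-1/2}(z^j)_{j=1}^n$, $z\in Z_n$, form an orthonormal basis. For $z\in Z_n$ the sequence $y_dz^d$ has period $n$, and we put
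\[
\lambda(z)=n^{-1/2}\sum_{d\bmod n}y_dz^d .
\]
Let $\omega=e^{2\pi i/n}$ and $D=\operatorname{diag}(\omega,\omega^2,\dots,\omega^n)$. Substituting $d=k-j$ or $d=j+k$ in $(C_ne_z)_j$, we find
\begin{equation}\label{action}
C_ne_z=\begin{cases}\lambda(z)\,e_z&\text{(difference type)},\\ \lambda(z)\,e_{\bar z}&\text{(sum type)},\end{cases}
\qquad De_z=e_{\omega z}.
\end{equation}
For the difference type $\lambda(z)$ is real, and for the sum type $\lambda(\bar z)=\overline{\lambda(z)}$. In both cases $C_n^2e_z=|\lambda(z)|^2e_z$.

\begin{lemma}\label{clt}
Assume (A1), and let $\zeta$ be uniform on $Z_n$ and independent of the input. For fixed $t$, the vector $(\lambda(\omega^r\zeta))_{|r|\le t}$ converges in distribution to a vector of independent standard Gaussians. These are real for the difference type and complex for the sum type.
\end{lemma}

\begin{proof}
Let $z,w\in Z_n$ with $zw\ne1$. Both $z/w$ and $zw$ are $n$-th roots of unity. For the sum type this gives $\E\lambda(z)\overline{\lambda(w)}=\one_{(z=w)}$ and $\E\lambda(z)\lambda(w)=0$. For the difference type,
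\begin{align*}
\E\lambda(z)\lambda(w)&=\frac1n\sum_{0<|d|<n/2}(z/w)^d+\frac2n\re\Big(\epsilon^2\sum_{0<d<n/2}(zw)^d\Big)\\
&=\one_{(z=w)}+O\Big(\frac1{n|1-zw|}\Big),
\end{align*}
because the first sum omits at most two residues modulo $n$ and the second is geometric.

Choose any $z_n\in Z_n$ with $|1-z_n^2|\ge n^{-1/2}$. By these formulas, the covariances of $(\lambda(\omega^rz_n))_{|r|\le t}$ tend to those of the claimed limit. This vector is a sum of independent centred vectors whose lengths are uniformly $O(n^{-1/2})$, so it converges to that limit by Lindeberg's central limit theorem. As the choice of $z_n$ was arbitrary, expectations of a bounded continuous test function converge uniformly over such points. These points form a proportion $1-o(1)$ of $Z_n$, and we may average over $\zeta$.
\end{proof}

\begin{theorem}\label{main}
Assume (A1). For every mask $f$, the expected ESD of $f\odot C_n$ converges weakly. The limit depends only on $f$ and the type, and not on $\sigma$, $\epsilon$ or the input. For $f=1$ it is $\mathcal N(0,1)$ for the difference type, and has density $|x|e^{-x^2}$ for the sum type.
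\end{theorem}

\begin{proof}
We first approximate. Take $R>0$ and a trigonometric polynomial
\[
g(u,v)=\sum_{p,q}c_{pq}e^{2\pi i(pu-qv)},\qquad c_{qp}=\overline{c_{pq}}.
\]
The square partial sums of the Fourier series of $f$ have this form, so $\|f-g\|_{L^2}$ can be made arbitrarily small. The matrix $\sum c_{pq}D^pC_nD^{-q}$ has entries $g(j/n,k/n)(C_n)_{jk}$. By convergence of Riemann sums, its $\|\cdot\|_2$-distance from $f\odot C_n$ is at most $K\|f-g\|_{L^2}+o(1)$.

Obtain $C'_n$ from $C_n$ by moving each eigenvalue to the nearest point of $[-R,R]$. Then $\|C_n-C_n'\|_1\le\|C_n\|_2^2/R\le K^2/R$. Since $C_n^2e_z=|\lambda(z)|^2e_z$, the matrix $C_n'$ acts as in \eqref{action}, with $\lambda$ replaced by the bounded continuous function $R\lambda/\max\{R,|\lambda|\}$ of $\lambda$. The Hermitian matrix
\[
Y_n=\sum_{p,q}c_{pq}D^pC_n'D^{-q}
\]
has operator norm at most $R\sum|c_{pq}|$ and satisfies the non-random bound
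\begin{equation}\label{approx}
\|f\odot C_n-Y_n\|_1\le\delta+o(1),\qquad \delta:=K\|f-g\|_{L^2}+\frac{K^2}R\sum_{p,q}|c_{pq}| .
\end{equation}

Next we show that the expected moments of $Y_n$ converge. A power of $Y_n$ is a fixed linear combination of products of $D$, $D^{-1}$ and $C_n'$. Applying \eqref{action} factor by factor, and using $\lambda(\bar z)=\overline{\lambda(z)}$ for the sum type, we see that such a product $P$ acts by
\[
Pe_z=\phi\big((\lambda(\omega^rz))_{|r|\le t}\big)\,e_{\omega^bz^\tau}.
\]
Here $\phi$ is bounded and continuous, $b$ is an integer and $\tau=\pm1$. The data $\phi,t,b,\tau$ depend only on the sequence of factors, on $R$ and on the type. If $(b,\tau)=(0,1)$, then
\[
n^{-1}\E\tr P=\E\phi\big((\lambda(\omega^r\zeta))_{|r|\le t}\big),
\]
which converges by Lemma~\ref{clt}. Otherwise, for $n>|b|$, the equation $\omega^bz^\tau=z$ has at most two solutions, and $n^{-1}\E\tr P\to0$.

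The spectra of the $Y_n$ lie in a fixed interval. So by the Weierstrass theorem, $\E U_{Y_n}(a)$ converges to a number depending only on $a$, $g$, $R$ and the type. By \eqref{lip} and \eqref{approx}, all limit points of $\E U_{f\odot C_n}(a)$ lie within $\delta$ of this number. Choosing first $g$ and then $R$ makes $\delta$ arbitrarily small. Hence $\E U_{f\odot C_n}(a)$ has a limit depending only on $a$, $f$ and the type.

Finally let $f=1$. By \eqref{action}, the eigenvalues for the difference type are the $\lambda(z)$. For the sum type, all but at most two of them come in pairs $\pm|\lambda(z)|$, one for each pair $\{z,\bar z\}$ with $z\neq\bar z$. Lemma~\ref{clt} with $t=0$ identifies the limits.
\end{proof}

\section{The skew-symmetric matrices}
A \emph{circuit} of length $h$ is a sequence $\pi=(\pi_0,\dots,\pi_{h-1})$ in $\{1,\dots,n\}$, with $\pi_h:=\pi_0$. Put $f_\pi=\prod_{r=1}^hf_{\pi_{r-1}\pi_r}$ and $x_\pi=\prod_{r=1}^hx_{L(\pi_{r-1},\pi_r)}$. The $h$-th moment of the expected ESD of $n^{-1/2}f\odot A_n$ is
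\begin{equation}\label{trace}
\beta_{h,n}(f)=n^{-1-h/2}\sum_\pi f_\pi\,\E x_\pi .
\end{equation}

\subsection{LSD of $n^{-1/2}\widetilde W_n$}
Here the argument of \citet{Wigner} applies as it stands. We include it for completeness.

\begin{theorem}\label{wig}
Under (A1), (A2) or (A3), the LSD $\cL_W(f)$ exists and is universal for every mask $f$. It depends only on $|f|$, up to null sets. In particular, $n^{-1/2}W_n$ and $n^{-1/2}\widetilde W_n$ have the same LSD, which is the semicircle law.
\end{theorem}

\begin{proof}
Assume (A1). A term of \eqref{trace} vanishes unless $\pi$ uses each of its undirected edges at least twice. Such a circuit has at most $h/2$ distinct edges, and so at most $1+h/2$ distinct vertices. Those with fewer vertices contribute $o(1)$. Each remaining circuit goes around a tree and crosses every edge once in each direction. Then $\E x_\pi=1$, and $f_\pi$ is the product of $|f_{jk}|^2$ over the edges. These circuits correspond to rooted plane trees with distinctly labelled vertices. So the odd moments tend to $0$, and for even $h$,
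\[
\beta_{h,n}(f)\to\sum_{\mathcal T}\int_{[0,1]^{1+h/2}}\prod_{\{p,q\}\text{ edge of }\mathcal T}|f(u_p,u_q)|^2\,du ,
\]
where $\mathcal T$ runs over the rooted plane trees with $h/2$ edges. The number of these trees is a Catalan number, equal to the $h$-th semicircle moment and at most $2^h$. The limiting moments therefore determine a compactly supported law, to which the expected ESD converges. It is the semicircle law if $|f|=1$ almost everywhere. Now apply Lemma~\ref{reduce}.
\end{proof}

\subsection{LSDs of $n^{-1/2}\widetilde{SC}_n$, $n^{-1/2}\widetilde T_n$ and $n^{-1/2}\widetilde{PT}_n$}

\begin{theorem}\label{toep}
Let $A$ be $SC$, $T$ or $PT$. Under (A1), (A2) or (A3), the LSD $\cL_A(f)$ exists and is universal for every mask $f$, and $\cL_A(sf)=\cL_A(f)$. In particular, $n^{-1/2}\widetilde A_n$ has LSD $\cL_A$. For $SC$ and $PT$ this law is $\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
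By Lemma~\ref{reduce} we may work with expected ESDs under (A1). Apart from $O(n)$ entries, $n^{-1/2}SC_n$ is of difference type with $(\epsilon,\sigma)=(1,1)$. The same holds for $n^{-1/2}s\odot SC_n$ with $(\epsilon,\sigma)=(i,-1)$, since then $y_d=-y_{d-n}=ix_{n-d}$ for $n/2<d<n$. Theorem~\ref{main} gives all the claims for $SC$.

Next, $T_n$ is the upper left $n\times n$ block of $SC_{2n}$. Let $f^\circ(u,v)=f(2u,2v)$ on $[0,\frac12]^2$, and $f^\circ=0$ elsewhere. Then $f^\circ$ is a mask and
\begin{equation}\label{corner}
f^\circ\odot SC_{2n}=\begin{pmatrix}f\odot T_n&0\\0&0\end{pmatrix}.
\end{equation}
If $F_n$ is the ESD of $n^{-1/2}f\odot T_n$, that of $(2n)^{-1/2}f^\circ\odot SC_{2n}$ is thus $\frac12F_n(\sqrt2\,x)+\frac12\one_{(x\ge0)}$. So $\cL_T(f)$ exists and is determined by $\cL_{SC}(f^\circ)$. Since $(sf)^\circ=sf^\circ$, we get $\cL_T(sf)=\cL_T(f)$.

Finally, deleting the last row and column of $PT_n$ leaves $SC_{n-1}$, a relation used by \citet{MMS}. This involves $O(n)$ entries. Sampling $f$ at order $n-1$ instead of $n$ changes the other entries by $o(1)$ in mean square, because $f$ is bounded and almost everywhere continuous. Hence $\cL_{PT}(f)=\cL_{SC}(f)$.
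\end{proof}

\subsection{LSDs of $n^{-1/2}\widetilde H_n$ and $n^{-1/2}\widetilde{RC}_n$}

\begin{theorem}\label{hank}
Let $A$ be $H$ or $RC$. Under (A1), (A2) or (A3), the LSD $\cL_A(f)$ exists and is universal for every mask $f$.
\end{theorem}

\begin{proof}
The matrix $n^{-1/2}RC_n$ is of sum type with $\sigma=1$. Also, \eqref{corner} holds with $RC_{2n}$ and $H_n$ in place of $SC_{2n}$ and $T_n$, apart from the entry $(n,n)$. Apply Theorem~\ref{main} and Lemma~\ref{reduce}.
\end{proof}

To tell limits apart we use positivity. Call a circuit \emph{even} if each link value occurs an even number of times along it.

\begin{lemma}\label{strict}
Let $A\in\{T,SC,H,RC\}$, let $f\in\{s,m\}$, and let $h$ be even. Suppose that, for some $\kappa>0$ and all large $n$, at least $\kappa n^{1+h/2}$ even circuits of length $h$ have $f_\pi=-1$. Then $\cL_A(f)$ has a strictly smaller $h$-th moment than $\cL_A$.
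\end{lemma}

\begin{proof}
By universality we may take the input standard Gaussian. Then $\E x_\pi\ge1$ for even circuits and $\E x_\pi=0$ for the others. For circuits of even length, $f_\pi\in\{0,1,-1\}$. So \eqref{trace} gives, for large $n$,
\[
\beta_{h,n}(f)\le\beta_{h,n}(1)-2\kappa,\qquad \beta_{h+2,n}(f)\le\beta_{h+2,n}(1).
\]
It suffices to show that $\beta_{h+2,n}(1)$ is bounded, since uniform integrability then carries the first inequality to the limit laws. The formula \eqref{action} with $\sigma=1$ holds for any periodic sequence $y$. Hence the eigenvalues of $n^{-1/2}SC_n$ and $n^{-1/2}RC_n$ have moduli $|\lambda(z)|$, where $\lambda(z)$ is a centred real or complex Gaussian with $\E|\lambda(z)|^2\le2$. This gives the bound for $SC$ and $RC$. For $T_n$ and $H_n$, the sum $\sum_\pi\E x_\pi$ is part of the corresponding sum of non-negative terms for $SC_{2n}$ and $RC_{2n}$ respectively.
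\end{proof}

\begin{theorem}\label{newskew}
Under (A1), (A2) or (A3), the LSDs of $n^{-1/2}\widetilde H_n$ and $n^{-1/2}\widetilde{RC}_n$ differ from $\cL_H$ and $\cL_{RC}$ respectively: their sixth moments are strictly smaller.
\end{theorem}

\begin{proof}
Along the circuit $(j,\,k,\,l,\,j+t,\,k-t,\,l+t)$, the sums of neighbouring vertices run twice through $j+k$, $k+l$, $l+j+t$. So the circuit is even for both patterns. Let each of the integers $(j,k,l,t)$ be within $n/100$ of the corresponding coordinate of $\frac n{10}(4,5,6,3)$. The number of choices is of order $n^4$, and the vertices are within $n/50$ of
\[
\tfrac n{10}(4,5,6,7,2,9).
\]
Such a circuit has four ascents and two descents, so $s_\pi=i^4(-i)^2=-1$. Apply Lemma~\ref{strict} with $h=6$.
\end{proof}

\begin{remark}
The triangular matrices of \citet{BBGH} are $\Delta\odot A_n$, where $\Delta(u,v)=\one_{(u+v\le1)}$, or $\one_{(u+v\ge1)}$ for the lower version. Their skew-symmetric forms correspond to the mask $s\Delta$. By Theorems~\ref{wig}--\ref{hank}, these have universal LSDs for all six patterns under (A1), (A2) or (A3). For $W$, $T$, $SC$ and $PT$, the LSD is that of the symmetric triangular matrix.
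\end{remark}

\section{The modified symmetric matrices}
Since $\widehat A_n=m\odot A_n$, existence and universality are already contained in Theorems~\ref{wig}--\ref{hank}. Only the comparison with $\cL_A$ remains.

\subsection{LSDs of $n^{-1/2}\widehat W_n$, $n^{-1/2}\widehat H_n$ and $n^{-1/2}\widehat{RC}_n$}

\begin{theorem}
Let $A$ be $W$, $H$ or $RC$. Under (A1), (A2) or (A3), the LSD of $n^{-1/2}\widehat A_n$ is $\cL_A$. For $RC$ this law has density $|x|e^{-x^2}$.
\end{theorem}

\begin{proof}
It is enough to compare expected ESDs under (A1). For $W$, use Theorem~\ref{wig} and the fact that $|m|=1$ almost everywhere.

Off the anti-diagonal, $\widehat H_n$ is the Hankel matrix with input $x_d$ for $d\le n+1$ and $-x_d$ for $d>n+1$. Theorem~\ref{main} allows the input to depend on $n$, so the proof of Theorem~\ref{hank} gives the limit $\cL_H$ for this input too.

The entry of $\widehat{RC}_n$ with $j+k=d$ is $x_d$ for $d<n$, and $-x_{d-n}$ for $n+1<d<2n$. So apart from $O(n)$ entries, $n^{-1/2}\widehat{RC}_n$ is of sum type with $\sigma=-1$. Theorem~\ref{main} completes the proof.
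\end{proof}

\subsection{LSDs of $n^{-1/2}\widehat T_n$ and $n^{-1/2}\widehat{SC}_n$}

\begin{theorem}
Under (A1), (A2) or (A3), the matrices $n^{-1/2}\widehat T_n$ and $n^{-1/2}\widehat{SC}_n$ have universal LSDs. These differ from $\cL_T$ and $\cL_{SC}$ respectively: their fourth moments are strictly smaller.
\end{theorem}

\begin{proof}
The circuit $(j,\,k,\,k+t,\,j+t)$ has steps $k-j$, $t$, $j-k$, $-t$, so it is even for both patterns. Let each of the integers $(j,k,t)$ be within $n/100$ of the corresponding coordinate of $\frac n{10}(1,2,5)$. The number of choices is of order $n^3$, and the sums of neighbouring vertices are within $n/25$ of
\[
\tfrac n{10}(3,9,13,7).
\]
For large $n$, one of these sums is above $n+1$ and three are below, so $m_\pi=-1$. Apply Lemma~\ref{strict} with $h=4$.
\end{proof}

\end{document}
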